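# Near-Optimal Round Complexity of Importance-Aware Feature Sparsification for Split Learning with a Softmax Head on Frozen Features

Claude

*Autonomous unpublished manuscript*

**Abstract**—In importance-aware split learning (SL), the server tells the clients which feature channels to upload and revises this choice between rounds. We ask how fast any such scheme can converge when there are $C$ frozen, bounded feature channels and a softmax head of channel-wise $\ell_1$ norm at most $D$. We propose importance-sampled sparsification (ISS), a polynomial-time method in which the server chooses every mask. Suppose that each sample uploads $b=C^\alpha$ bits with $0<\alpha<1$, that $(C/b)^\kappa$ samples are available, and that $C\to\infty$. For two classes and $\kappa>2$, ISS has excess cross-entropy $\exp(-\Omega(T^2/D))$ after $T\le D$ rounds. For $\sqrt D\le T\le cD$, no protocol that encodes samples separately does better than $\exp(-O((T^2/D)\ln(D/T)))$, whatever its encoders and feedback. The optimal number of rounds is therefore $\sqrt{D\ln(1/\epsilon)}$, up to a factor $O(\sqrt{\ln D})$, for accuracies $\epsilon$ between $e^{-cD}$ and $D^{-c'}$. Constants depend only on $\alpha$ and $\kappa$. For $\kappa<2$, every such protocol converges at best polynomially in $T$. The guarantee for ISS is non-asymptotic and covers any number of classes.

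## I. Introduction

Split learning (SL) [2] lets a weak device run the first layers of a network while a server runs the rest. Its main cost is the uplink, which must carry a wide feature vector for every sample. Most remedies let the client discard features according to their magnitudes or statistics [3]–[5].

Kim, Huh and Choi [1] moved this decision to the server. Their method scores the channels by gradients and returns an importance vector, which determines the mask of the next round. Their experiments favor this feedback, but their convergence bound cannot explain why. It models the sparsifier as an unbiased operator whose error depends only on the fraction of retained channels, so the importance vector plays no role in it.

The underlying difficulty is circular. The importance of a channel depends on the current model, and the model depends on the channels received so far. This raises two questions. How many times must the importance vector be refreshed? Could an encoder more elaborate than a mask need far fewer refreshes?

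We answer both questions, up to a logarithmic factor, for high-accuracy training of a norm-bounded softmax head on wide, frozen features. Given enough samples, the optimal error decays essentially like $\exp(-T^2/D)$, where $T$ is the number of rounds and $D$ bounds the logits. Masks chosen by the server attain this rate.

### A. Related Works

*1) Communication-Efficient Split Learning Methods:* Feature compression biases the gradients of a nonlinear server [3]. Error feedback with sample reuse can restore convergence to stationary points [6]. Learning from a few attributes per sample was studied in [7], [8], with emphasis on sample complexity rather than rounds.

*2) Iteration Complexity of Convex Training:* Table I lists known bounds for logistic objectives, each in its own oracle model. The exponent $2/3$ is optimal for ball oracles [12] and for deterministic matrix–vector algorithms for matrix games [13], [14]. ISS goes below it because the server can move arbitrarily far along the channels it has received.

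**Table I. Iterations needed for excess logistic loss $\epsilon$.**

| Method | Iterations | Information per iteration |
|---|---|---|
| Frank–Wolfe [9] | $O(D^2/\epsilon)$ | gradient |
| Accelerated gradient [10] | $O(D\sqrt{\ln C/\epsilon})$ | gradient |
| Trust-region Newton [11] | $O(D\ln(1/\epsilon))$ | gradient and Hessian |
| Ball acceleration [12] (Euclidean $D$) | $\tilde O(D^{2/3})$ | minimization over a ball |
| **ISS** (setting of Corollary 1, $\kappa>2$) | $O(\sqrt{D\ln(1/\epsilon)}+\ln(1/\epsilon))$ | sparsified features |

Our importance update follows the sample-and-reweight idea of Clarkson [15]. Assadi [16] used that idea to obtain a number of passes linear in the inverse accuracy for matchings. We also use the local stability of the logistic Hessian [17] and Maurey's sampling argument [18]. The new steps are a surrogate gradient that stays accurate under arbitrarily large moves on the received channels, and a trade-off between descent and reweighting that produces the exponent $T^2/D$.

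*3) Lower Bounds on Interaction:* Dagan and Feldman [19] used moment matching to prove one-round lower bounds for linear models under communication or privacy constraints, and left several rounds open. The round lower bounds of [20] restrict the operations of the algorithm. Our converse combines moment matching with a chain of hidden keys, as in pointer chasing [21], and uses hypercontractivity as in [22]. The cost of detecting a single hidden correlation was studied in [23].

### B. Contributions

All results concern frozen, bounded features and a softmax head of norm at most $D$.

- **Importance-sampled sparsification:** With $N$ of $C$ channels per sample, ISS reaches excess risk $\epsilon$ in $\tilde O(\sqrt D)$ rounds. It needs $N$ polynomial in $D$, $1/\epsilon$, $\ln C$ and the number of classes, and $(C/N)^2$ times such a polynomial in samples (Theorem 1).
- **A converse for arbitrary encoders:** For two classes, wide features and any polynomial number of separately encoded samples, the exponent $T^2/D$ is optimal up to a factor $O(\ln(D/T))$ when $\sqrt D\le T\le cD$ (Theorem 2 and Corollary 1).
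- **A sharp sample threshold:** In the same setting, exponential convergence is impossible with polynomially fewer than $(C/b)^2$ samples, where $b$ is the number of bits per sample.

### C. Notations

Row $c$ of a matrix $W\in\mathbb R^{C\times L}$ is $W_c$. We use the dual pair of norms
$$\|W\|=\sum_c\|W_c\|_\infty,\qquad \|G\|_*=\max_c\|G_c\|_1 .$$
For probability vectors, $H^2(p,p')=\sum_\ell(\sqrt{p_\ell}-\sqrt{p'_\ell})^2$. Recall that $H^2\le\mathrm{KL}$, that total variation is at most $H$, and that $H^2$ is subadditive over product measures. We write $\sigma(a)=1/(1+e^{-a})$ and $a_+=\max\{a,0\}$.

## II. System Model

The client-side network is frozen and produces a feature vector $z\in\mathbb R^C$. The label $y\in\{0,1\}^L$ is one-hot, with $L\ge2$. The server trains a head $W$ with prediction $p_W(z)=\mathrm{softmax}(W^{\mathsf T}z)$ and objective
$$F(W)=\mathbb E\big[-\langle y,\ln p_W(z)\rangle\big].$$

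**Assumption 1.** The samples $(z,y)$ are independent draws from an unknown law $P$, and $z\in[-1,1]^C$.

**Assumption 2.** The benchmark is $F^*=\min_{W\in\mathcal W}F(W)$, where $\mathcal W=\{W:\|W\|\le D\}$ and $D\ge1$ is known.

An *$(n,b,T)$-protocol* works with $n$ samples for $T$ rounds. Each round has three stages.

1. **Broadcast:** The server sends any message, of any length.
2. **Uplink Transmission:** Each sample is encoded into $b$ bits. The encoder may depend on that sample, on all messages of earlier rounds, and on randomness independent of the data. A sample may be encoded again in every round.
3. **Server-side Computation:** The server performs any computation.

Finally, the server outputs any $\hat W\in\mathbb R^{C\times L}$. Its *excess risk* is $F(\hat W)-F^*$.

The model covers random, magnitude-based and importance-based masks, quantizers, sketches, and per-sample gradients. It excludes joint encoding of several samples, such as batch codebooks or local training on a client's data.

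## III. Importance-Sampled Feature Sparsification

The set $\mathcal W$ is the convex hull of the *atoms*
$$\mathcal A=\{De_cs^{\mathsf T}:c\in[C],\ s\in\{\pm1\}^L\}.$$
For a set $S$ of channels, $\mathcal W_S$ and $\mathcal A_S$ denote the elements supported on $S$.

### A. A Surrogate Gradient from Pairs of Channels

Suppose that the server receives the channels in a set $S$ that supports the current head $W^t$. We let it search over heads
$$W=(1-\gamma)U+\gamma V,\qquad U\in\mathcal W_S,\quad V\in\mathcal W,\quad \gamma=\frac1{100D}.\tag{1}$$
The first part is computable from $z_S$, and the second changes each logit by at most $1/100$. We linearize the softmax in the second part. The base point matters, because the changes in the two parts may cancel.

Let $\hat p=\mathrm{softmax}((1-\gamma)U^{\mathsf T}z)$. Let $q_\ell$ be the point of the interval $[e^{-1/50}\hat p_\ell,\ e^{1/50}\hat p_\ell]$ nearest to the old prediction $p_{W^t}(z)_\ell$. Put $\bar q=q/\|q\|_1$ and $\Sigma=\mathrm{diag}(\bar q)-\bar q\bar q^{\mathsf T}$, and define
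$$\tilde p=\bar q+\Sigma(W^{\mathsf T}z-\ln q),\qquad \tilde G(U,V)=\mathbb E\big[z(\tilde p-y)^{\mathsf T}\big].\tag{2}$$
Then $\tilde p=\tilde p^0+\gamma\Sigma V^{\mathsf T}z$, where $\tilde p^0$ is the value at $V=0$. Both $\tilde p^0$ and $\Sigma$ depend on the sample only through $z_S$. Thus every term of $\tilde G$ involves at most two channels outside $S$.

Let $N\ge4$ be the channel budget and $N_0=\lfloor N/4\rfloor$. Split the channels into $Q=\lceil C/N_0\rceil$ blocks $\mathcal C_1,\dots,\mathcal C_Q$ of size at most $N_0$. Take one sample for each ordered pair $(j,j')$, observed on $S\cup\mathcal C_j\cup\mathcal C_{j'}$. For $c\in\mathcal C_j$, the vector
$$\hat G_c=\big[z_c(\tilde p^0-y)\big]_{(j,j)}+\gamma\sum_{j'=1}^Q\Big[z_c\,\Sigma\sum_{c'\in\mathcal C_{j'}}z_{c'}V_{c'}\Big]_{(j,j')}\tag{3}$$
is an unbiased estimate of $\tilde G_c$. Each bracket is evaluated on the indicated sample.

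### B. Importance-Sampled Sparsification

**Algorithm 1 (ISS).** The parameters are a batch size $B$, a boost $\Lambda\ge2$ and a threshold $\delta>0$. Set $\lambda=L+\ln C$ and $\eta=\sqrt{2\lambda/B}/(3D)$. Start from $W^1=0$ and the uniform importance vector $I^1$. For $t=1,\dots,T$:

1. *At the server.* Draw $N_0$ channels independently from $I^t$. Let $S$ consist of these and the support of $W^t$. Broadcast $S$.
2. *At the clients.* For each $(i,j,j')\in[B]\times[Q]^2$, a fresh sample uploads its label and the channels in $S\cup\mathcal C_j\cup\mathcal C_{j'}$.
3. *At the server.* For $i=1,\dots,B$, give each atom $A$ the weight $\exp(-\eta\sum_{i'<i}\langle\hat G^{(i')},A\rangle)$. Let $U_i$ and $V_i$ be the weighted means of $\mathcal A_S$ and $\mathcal A$. Put $W_i=(1-\gamma)U_i+\gamma V_i$. Compute $\hat G^{(i)}$ from (3) at $(U_i,V_i)$, using the samples with index $i$.
4. The average $\bar W=\frac1B\sum_iW_i$ is the mean of a mixture of these distributions on atoms. Let $W^{t+1}$ be the average of $N_0$ independent draws from that mixture.
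5. With $\hat G=\frac1B\sum_i\hat G^{(i)}$ and $g=\max_{c\in S}\|\hat G_c\|_1$, compute the scores
$$\zeta_c=D\big(\|\hat G_c\|_1-g\big)_+ .$$
6. Multiply $I^t_c$ by $\Lambda$ for every $c$ in $\mathcal V_t=\{c:\zeta_c\ge\delta\}$, and normalize to obtain $I^{t+1}$.

The output is $W^{T+1}$.

**Remark 1.** A channel gains importance only if it beats every channel of $S$. If such channels carry much of the optimal head, the importance vector moves quickly toward that head. If they carry little of it, some score must be large, and the loss falls quickly. The analysis balances these two cases.

## IV. Theoretical Analysis

### A. Communication Overhead Analysis

Each sample is uploaded once, with at most $4N_0\le N$ channels. No indices are sent, since the server chooses the masks. The number of samples is $n=TBQ^2$, which is $O(TB/R^2)$ for a sparsification ratio $R=N/C\le1$. The output uses at most $N_0$ channels, so inference needs only one label-independent mask.

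### B. Computational Complexity Analysis

The clients only select the requested channels. At the server, the weights in Step 3 factorize over classes. If $Z=\eta D\sum_{i'<i}\hat G^{(i')}$, channel $c$ has total weight proportional to $\prod_\ell\cosh Z_{c\ell}$, and its conditional mean row is $-D\tanh Z_c$. The run therefore takes $O(nNL)$ arithmetic operations and $O(TN)$ draws from explicit distributions.

### C. Convergence Analysis

**Theorem 1.** *Under Assumptions 1 and 2, let*
$$\Gamma=\frac{1+\ln C}{\ln\Lambda},\qquad \chi=16D\sqrt{\frac{L+\ln C}{B}}+\frac{6DL}{\sqrt{N_0}} .$$
*With probability at least $1-\Lambda T\chi/\delta$, ISS satisfies*
$$F(W^{T+1})-F^*\le(\ln L)\exp\Big(-\min\Big\{\frac T8,\ \frac{T^2}{1600\,D\,\Gamma}\Big\}\Big)+7\delta .$$

*Proof:* See Appendix A. ∎

To reach excess risk $\epsilon\le1/2$ with probability $0.9$, take $\delta=\epsilon/14$ and
$$T=O\Big(\sqrt{D\,\Gamma\ln\tfrac{2\ln L}{\epsilon}}+\ln\tfrac{2\ln L}{\epsilon}\Big).$$
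It then suffices that $N$ and $B$ be large constant multiples of $(LD\Lambda T/\epsilon)^2$ and $(L+\ln C)(D\Lambda T/\epsilon)^2$, respectively. With $\Lambda=2$, the mask size is polylogarithmic in $C$. If $N$ and $B$ are powers of $C$, then $\Lambda$ can be one too, and $\Gamma$ is a constant.

### D. Converse Analysis

**Theorem 2.** *Let $L=2$ and $D\ge1$, and fix any $(n,b,T)$-protocol.*

*(i) Let $K\ge2$ be an integer and $X=D/(2T+2)$. Suppose that $X\ge\max\{6,10K\ln X\}$ and $n\le\big(C/(100D^4b)\big)^K$. Then, for some $P$ satisfying Assumption 1,*
$$\mathbb E F(\hat W)-F^*\ge\frac{1}{32(T+1)}\,X^{-5K\left(1+6(T+1)^2/D\right)} .$$

*(ii) Suppose that $n\le\big(C/(100T^3b)\big)^2$. Then, for some $P$ satisfying Assumption 1,*
$$\mathbb E F(\hat W)-F^*\ge\frac1{80}\min\Big\{\frac1{(T+1)^2},\ \frac{D^2}{(T+1)^4}\Big\}.$$

*Proof:* See Appendix C. ∎

**Corollary 1.** *Let $L=2$ and fix $\alpha\in(0,1)$, $\kappa>0$, $D\ge1$ and $T$. Put $b=\lceil C^\alpha\rceil$ and $n=\lceil(C/b)^\kappa\rceil$. Let $\mathcal E$ be any limit point, as $C\to\infty$, of the minimax expected excess risk of $(n,b,T)$-protocols under Assumptions 1 and 2.*

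*(a) If $\kappa>2$, there are $c_1,c_2,c_3>0$, depending only on $\alpha$ and $\kappa$, such that*
$$c_1\frac{T^2}{D}\ \le\ \ln\frac1{\mathcal E}\ \le\ c_2\frac{T^2}{D}\ln\frac DT\qquad\text{for }\sqrt D\le T\le c_3D .$$
*ISS attains the left inequality, for every $T\le D$.*

*(b) If $\kappa<2$, then $\mathcal E$ is at least the bound in Theorem 2(ii).*

*Proof:* See Appendix E. ∎

The corollary has three consequences. First, for $\kappa>2$ and $c'\ln D\le\ln(1/\epsilon)\le cD$, the optimal number of rounds lies between constant multiples of $\sqrt{D\ln(1/\epsilon)/\ln D}$ and $\sqrt{D\ln(1/\epsilon)}$. Second, in this range, neither a better per-sample encoder nor a larger polynomial data set saves more than a factor $O(\sqrt{\ln D})$ in rounds over ISS. Third, the exponent $2$ in the sample size of ISS cannot be lowered.

## V. Extension to Heterogeneous Clients and Margin Classification

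*Heterogeneous clients.* Let $P$ be the mixture of the clients' distributions. For each requested sample, the server picks a client according to the mixture weights, and all clients upload in parallel. The samples are then independent draws from $P$. Theorem 1 applies with no heterogeneity term, under any label skew.

*Margin classification.* Suppose that some head of norm $1$ makes the true logit exceed all others by $\mu>0$ almost surely. For $\epsilon\le1/4$ and $D=\ln(L/\epsilon)/\mu$, we have $F^*\le\epsilon$. The classification error is at most $F/\ln2$. With $\Lambda\le C$ and the sizes given after Theorem 1, ISS therefore reaches error $O(\epsilon)$ in $O(\sqrt{\Gamma/\mu}\,\ln(L/\epsilon))$ rounds. We do not claim a converse for classification error.

## VI. Conclusion

For a softmax head on wide, frozen features, we determined the high-accuracy convergence exponent of importance feedback up to a factor $\ln(D/T)$. Masks chosen by the server are nearly optimal among all per-sample encoders, and exponential convergence begins at about $(C/b)^2$ samples. The results are theoretical, and the constants are not optimized. The remaining logarithm, the round complexity at constant accuracy, and trainable client-side networks are left open.

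## Appendix A: Proof of Theorem 1

Let $W^*$ minimize $F$ over $\mathcal W$, and put $\Delta_t=F(W^t)-F^*$. Choose a probability vector $\pi$ with $\|W^*_c\|_\infty\le D\pi_c$ for all $c$. Since $\nabla F(W)=\mathbb E[z(p_W-y)^{\mathsf T}]$, direct calculation gives
$$F(W')-F(W)-\langle\nabla F(W),W'-W\rangle=\mathbb E\,\mathrm{KL}(p_W\|p_{W'}).\tag{4}$$

**Lemma 1.** *For $U,V,W$ as in (1), $\tilde p$ is a probability vector, and every $W'$ satisfies*
$$F(W)-F(W')\le\langle\tilde G(U,V),W-W'\rangle+\tfrac14\,\mathbb E\,\mathrm{KL}(p_{W'}\|p_{W^t}).$$

*Proof:* See Appendix B. ∎

The last term vanishes for $W'=W^t$. For $W'=W^*$ it is at most $\Delta_t/4$, by (4) and the optimality of $W^*$.

**Estimation errors.** Fix a round and condition on the earlier rounds. Write $\tilde G^{(i)}=\tilde G(U_i,V_i)$ and $\bar G=\frac1B\sum_i\tilde G^{(i)}$. By Lemma 1 with $V=0$, $\tilde p^0$ is a probability vector. Also $\|\Sigma a\|_1\le\|a\|_\infty$ for every vector $a$. Hence (3) gives $\|\hat G^{(i)}\|_*\le2+\gamma D\le3$.

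Exponential weights on at most $e^\lambda$ experts, with losses in $[-3D,3D]$ and step $\eta$, has average regret at most $\xi_0=3D\sqrt{2\lambda/B}$ [24, Thm. 2.2]. Apply this to $\mathcal A_S$ and to $\mathcal A$:
$$\frac1B\sum_i\langle\hat G^{(i)},W_i\rangle\le-(1-\gamma)Dg-\gamma D\|\hat G\|_*+\xi_0=-Dg-\gamma\|\zeta\|_\infty+\xi_0 .\tag{5}$$

Define
$$\xi_1=\Big|\frac1B\sum_i\langle\hat G^{(i)}-\tilde G^{(i)},W_i\rangle\Big|,\qquad \xi_2=D\|\hat G-\bar G\|_*,\qquad \xi_3=|F(W^{t+1})-F(\bar W)| .$$
The matrices $\hat G^{(i)}-\tilde G^{(i)}$ are martingale differences, so $\mathbb E\xi_1\le3D/\sqrt B$. Since $\xi_2=\max_{A\in\mathcal A}\langle\hat G-\bar G,A\rangle$, Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathbb E\xi_2\le\xi_0$. For fixed $z$, each logit of $W^{t+1}$ is an average of $N_0$ independent terms in $[-D,D]$, and its mean is the corresponding logit of $\bar W$. The loss is $2$-Lipschitz in the maximum norm of the logits, so $\mathbb E\xi_3\le2D\sqrt{L/N_0}$.

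Let $c_1,\dots,c_{N_0}$ be the channels drawn in Step 1. Let $\mathcal F$ be the class of functions
$$f(c)=\Big(\sum_{\ell}\big|\mathbb E[z_c\psi_\ell(z,y)]\big|-\tau\Big)_+,\qquad|\psi_\ell|\le1,\quad\tau\in[0,2],$$
and put
$$\xi_4=D\sup_{f\in\mathcal F}\Big(\langle I^t,f\rangle-\frac1{N_0}\sum_kf(c_k)\Big)\ge0 .$$
By symmetrization, the expected supremum is at most twice the Rademacher complexity of $\mathcal F$. Composition with a $1$-Lipschitz map does not increase that complexity [25, Lemmas 26.2 and 26.9], so we may drop the positive part and the absolute values. For independent random signs $\varepsilon_k$,
$$\mathbb E\sup_{|\psi|\le1}\sum_k\varepsilon_k\mathbb E[z_{c_k}\psi]=\mathbb E\Big|\sum_k\varepsilon_kz_{c_k}\Big|\le\sqrt{N_0},$$
and the parameter $\tau$ contributes at most $2\sqrt{N_0}$. Hence $\mathbb E\xi_4\le2D(L+2)/\sqrt{N_0}$.

The total error of round $t$ is $\xi^t=\xi_0+\xi_1+2\xi_2+\xi_3+\xi_4$. The bounds above give $\mathbb E\xi^t\le\chi$.

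**Three inequalities for one round.** Average Lemma 1 over $i$, and use the convexity of $F$ and (5). For $W'\in\mathcal W$, this gives
$$F(W^{t+1})-F(W')\le-Dg-\gamma\|\zeta\|_\infty-\langle\hat G,W'\rangle+\tfrac14\mathbb E\,\mathrm{KL}(p_{W'}\|p_{W^t})+\xi^t .$$
Since $W^t\in\mathcal W_S$, we have $-\langle\hat G,W^t\rangle\le Dg$. Also
$$-\langle\hat G,W^*\rangle\le D\sum_c\pi_c\|\hat G_c\|_1\le Dg+\langle\pi,\zeta\rangle .$$
Taking $W'=W^t$ and then $W'=W^*$ yields
$$\Delta_{t+1}\le\Delta_t-\gamma\|\zeta\|_\infty+\xi^t,\tag{6}$$
$$\Delta_{t+1}\le\tfrac14\Delta_t+\langle\pi,\zeta\rangle+\xi^t .\tag{7}$$
The function $f(c)=(\|\bar G_c\|_1-\max_{c'\in S}\|\bar G_{c'}\|_1)_+$ belongs to $\mathcal F$ and vanishes on $S$. Moreover, $\zeta_c\le Df(c)+2\xi_2$. Therefore
$$\langle I^t,\zeta\rangle\le\xi^t .\tag{8}$$

**The importance vector.** By Markov's inequality, $\sum_t\xi^t\le\delta/\Lambda$ with the probability stated in the theorem. Assume this event. By (8), $I^t(\mathcal V_t)\le\xi^t/\delta$, so the normalizer in Step 6 is at most $1+\Lambda\xi^t/\delta$. Hence
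$$0\ge\sum_c\pi_c\ln I^{T+1}_c\ge-\ln C+\ln\Lambda\sum_t\pi(\mathcal V_t)-1 .$$
Thus $\sum_t\pi(\mathcal V_t)\le\Gamma$, and at least $T/2$ rounds satisfy $\pi(\mathcal V_t)\le2\Gamma/T$. Call these rounds *light*.

**Contraction.** If $\Delta_t<6\delta$ for some $t$, then (6) gives $\Delta_{T+1}\le7\delta$. Otherwise, consider a light round with $\Delta_{t+1}>\frac34\Delta_t$. By (7),
$$\frac{\Delta_t}2\le\frac{2\Gamma}T\|\zeta\|_\infty+\delta+\frac\delta2\le\frac{2\Gamma}T\|\zeta\|_\infty+\frac{\Delta_t}4 ,$$
so $\|\zeta\|_\infty\ge T\Delta_t/(8\Gamma)$. Together with (6), this shows that every light round satisfies
$$\Delta_{t+1}\le(1-\varrho)\Delta_t+\xi^t,\qquad\varrho=\min\Big\{\frac14,\ \frac{T}{800D\Gamma}\Big\}.$$
All other rounds satisfy $\Delta_{t+1}\le\Delta_t+\xi^t$. Since $\Delta_1\le F(0)=\ln L$, we obtain $\Delta_{T+1}\le e^{-\varrho T/2}\ln L+\delta$. ∎

## Appendix B: Proof of Lemma 1

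Fix $z$. Write $p=p_W(z)$, $p^0=p_{W^t}(z)$, $p'=p_{W'}(z)$ and $\rho=1/100$. Since $\|\gamma V^{\mathsf T}z\|_\infty\le\rho$, each $p_\ell$ lies in $[e^{-2\rho}\hat p_\ell,e^{2\rho}\hat p_\ell]$. Hence $q_\ell$ lies between $p^0_\ell$ and $p_\ell$, and $s_\ell=\ln(p_\ell/q_\ell)$ satisfies $|s_\ell|\le4\rho$.

Put $d_\ell=s_\ell-\langle\bar q,s\rangle$ and $v=\sum_\ell\bar q_\ell d_\ell^2$, so that $|d_\ell|\le8\rho$. The vectors $W^{\mathsf T}z-\ln q$ and $s$ differ by a constant vector, which $\Sigma$ annihilates. Thus $\tilde p_\ell=\bar q_\ell(1+d_\ell)$, and $\tilde p$ is a probability vector.

Also $p_\ell=\bar q_\ell e^{d_\ell}/Z$, where $1\le Z\le1+v$. Since $1-d^2\le(1+d)e^{-d}\le1$ for $|d|\le1$, the relative error $r_\ell=\tilde p_\ell/p_\ell-1$ satisfies $-d_\ell^2\le r_\ell\le v$. In particular, $|r_\ell|\le64\rho^2$. From $\sum_\ell p_\ell r_\ell=0$ we get $\sum_\ell p_\ell|r_\ell|\le2v$, and so $\sum_\ell p_\ell r_\ell^2\le128\rho^2v$.

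Next, $\|q\|_1\ge e^{-2\rho}$ and $(\sqrt{p_\ell}-\sqrt{q_\ell})^2\ge e^{-4\rho}q_\ell s_\ell^2/4$. As $q_\ell$ lies between $p^0_\ell$ and $p_\ell$,
$$v\le\sum_\ell\bar q_\ell s_\ell^2\le4e^{6\rho}H^2(p,p^0).$$
Consequently,
$$\sum_\ell p_\ell r_\ell^2\le512\rho^2e^{6\rho}H^2(p,p^0)\le\tfrac1{16}H^2(p,p^0).\tag{9}$$

For $x<1$ and real $a$, the tangent bound for the exponential gives
$$e^{-a}\ge(1-x)\big(1-a-\ln(1-x)\big)\ge(1-x)(1-a+x).$$
Equivalently, $xa\le(a-1+e^{-a})+x^2$. Apply this with $x=-2r_\ell$ and $a=a_\ell=\ln(p_\ell/p'_\ell)$, multiply by $p_\ell/2$, and sum over $\ell$. By (9),
$$-\langle\tilde p-p,a\rangle\le\tfrac12\mathrm{KL}(p\|p')+\tfrac18H^2(p,p^0)\le\tfrac34\mathrm{KL}(p\|p')+\tfrac14\mathrm{KL}(p'\|p^0).$$
The last step uses $H^2(p,p^0)\le2H^2(p,p')+2H^2(p',p^0)$.

Finally, $a$ differs from $(W-W')^{\mathsf T}z$ by a constant vector, and the entries of $\tilde p-p$ sum to zero. Hence
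$$\langle\tilde G-\nabla F(W),W-W'\rangle=\mathbb E\langle\tilde p-p,a\rangle .$$
By (4), $\langle\nabla F(W),W-W'\rangle=F(W)-F(W')+\mathbb E\,\mathrm{KL}(p\|p')$. Adding these two identities and using the preceding bound proves the lemma. ∎

## Appendix C: Proof of Theorem 2

For two classes, let $w$ be the first column of $W$ minus the second. Let $x=z$ for the first class and $x=-z$ for the second. Then $F=\mathbb E\phi(\langle w,x\rangle)$, where $\phi(a)=\ln(1+e^{-a})$. We specify the law of $x$ and take the label uniform and independent of $x$.

Each construction has a vector $w^*$ with $\|w^*\|_1\le D$ and $\nabla F(w^*)=0$. Therefore, for every $w$,
$$F(w)-F^*=\mathbb E\,\Phi(\langle w,x\rangle,\langle w^*,x\rangle),\qquad\Phi(a,a^*)=\phi(a)-\phi(a^*)-\phi'(a^*)(a-a^*).\tag{10}$$
The function $\Phi$ is nonnegative and convex in $a$. Since $\phi''\ge1/10$ on $[-2,2]$,
$$\Phi(a,a^*)\ge\tfrac1{20}\min\{(a-a^*)^2,1\}\qquad\text{for }|a^*|\le1 .\tag{11}$$

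**Chains of keys.** Let $J=T+1$. Reserve $J$ disjoint groups of channels, each arranged as an $m\times M$ array, and write $w_{[j]}$ for the part of $w$ on group $j$. A *key* is an $m\times M$ array with one entry $\pm1$ in each row and zeros elsewhere. Let $v_1,\dots,v_{J+1}$ be independent uniform keys.

Let $u$ be the uniform law on pairs $(\omega,\omega')$ of $m\times M$ sign arrays. For $j\ge2$, let $s\in\{\pm1\}^{2m}$ list the row-wise inner products of $\omega$ with $v_{j-1}$, followed by those of $\omega'$ with $v_j$. Define $\nu_j$ by
$$\frac{d\nu_j}{du}=1+q\sum_{Y\subseteq[2m],\ |Y|\ge K}\ \prod_{r\in Y}s_r,\tag{12}$$
where $q\in(0,1]$ is chosen so that this density is nonnegative.

A *chain* is a law in which each sample first receives a type $j$, with probabilities that do not depend on the keys. For $j\le1$, the law of $x$ depends only on $v_1$. For $j\ge2$, $x$ is a fixed function of $(\omega,\omega')\sim\nu_j$. Channels not mentioned below are zero.

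**Lemma 2.** *If $128T^2n\le(M/(2Tb))^K$, then on a chain with random keys, the output $\hat w$ of any $(n,b,T)$-protocol satisfies $\Pr\big(\langle\hat w_{[J]},v_J\rangle\le0\big)\ge1/4$.*

*Proof:* See Appendix D. ∎

It remains to construct chains on which this event forces a large excess risk. Averaging over the keys then gives a fixed hard law $P$.

**Construction for (i).** Set
$$m=\lceil X^2\rceil,\qquad q=(2m)^{-K},\qquad\beta=5K\ln X,\qquad\theta=\beta/X\in[1/X,\,1/2].$$
Since $X\ge6$ and $K\ge2$, we have $e^\beta\ge16eX/q$. Reserve one more channel, numbered $0$, and take $M=\lfloor(C-1)/(Jm)\rfloor$. As $Jm\le D^2$, the hypothesis on $n$ gives $M\ge C/(4D^2)$. Together with $T\le D$, this implies the hypothesis of Lemma 2.

The density (12) equals
$$q\,2^{2m}\,\mathbf 1\{s=\mathbf 1\}+\Big(1-q\sum_{|Y|<K}\prod_{r\in Y}s_r\Big),$$
and the second term lies in $[0,2]$. Thus $\nu_j$ is the sum of a *spike* $q\,u(\cdot\mid s=\mathbf 1)$ and a measure of density at most $2$. The types are as follows.

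- Type $0$ has $x_0=-1/\beta$.
- Type $1$ has $x_{[1]}=v_1/X$.
- Type $j$, for $2\le j\le J$, has $x_0=1$, $x_{[j-1]}=-\omega$ and $x_{[j]}=(1-\theta)\omega'$.
- Type $J+1$ has $x_0=1$ and $x_{[J]}=-\theta\omega$.

Let $w^*_0=\beta$ and $w^*_{[j]}=(X/m)v_j$. Then $\|w^*\|_1=\beta+JX\le D$. Write $\bar s$ and $\bar s'$ for the averages of the two halves of $s$. On the four kinds of types, the logit $a=\langle w^*,x\rangle$ equals, respectively,
$$-1,\qquad1,\qquad\beta-X\bar s+(1-\theta)X\bar s',\qquad\beta-\beta\bar s .$$

For types $j\ge2$, we have $a=0$ on the spike, and $\mathbb E_ue^{-a}\le e^{-\beta+X^2/m}\le e^{1-\beta}$. The part of $\nu_j$ outside the spike therefore contributes at most $2e^{1-\beta}\le\theta q/8$ to $\mathbb E\sigma(-a)$. Hence
$$\mathbb E[\sigma(-a)],\ \ \mathbb E[\sigma(-a)\bar s],\ \ \mathbb E[\sigma(-a)\bar s']\ \in\ \frac q2\Big[1-\frac\theta4,\ 1+\frac\theta4\Big].\tag{13}$$

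Put $f_{\rm old}=\mathbb E[\sigma(-a)\bar s]$ and $f_{\rm new}=(1-\theta)\mathbb E[\sigma(-a)\bar s']$ for the types $2,\dots,J$. Put $f_{\rm end}=\theta\,\mathbb E[\sigma(-a)\bar s]$ for type $J+1$. These numbers do not depend on the keys. By (13), both $f_{\rm new}/f_{\rm old}$ and $\theta f_{\rm new}/f_{\rm end}$ lie in $[1-3\theta/2,\,1]\subseteq[e^{-3\theta},1]$.

Give the types probabilities proportional to the masses
$$\mu_2=1,\qquad\mu_{j+1}=\mu_j\frac{f_{\rm new}}{f_{\rm old}}\quad(2\le j<J),\qquad\mu_{J+1}=\mu_J\frac{f_{\rm new}}{f_{\rm end}},$$
$$\mu_1=\frac{Xf_{\rm old}}{\sigma(-1)},\qquad\mu_0=\frac{\beta}{\sigma(1)}\sum_{j\ge2}\mu_j\,\mathbb E[\sigma(-a)\mid\text{type }j].$$

We check that $\nabla F(w^*)=-\mathbb E[\sigma(-a)x]$ vanishes. On a group channel outside the key, the feature is either zero or symmetric and independent of $a$, so the derivative is zero. The law of $s$ is exchangeable within each half. Hence, on a key channel of group $j$, the derivative is proportional to

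- $\mu_2f_{\rm old}-\mu_1\sigma(-1)/X$ for $j=1$;
- $\mu_{j+1}f_{\rm old}-\mu_jf_{\rm new}$ for $1<j<J$;
- $\mu_{J+1}f_{\rm end}-\mu_Jf_{\rm new}$ for $j=J$.

All of these are zero. The choice of $\mu_0$ cancels the derivative on channel $0$.

We have $\mu_j\le1$ for $2\le j\le J$, and $e^{-3\theta J}\le\mu_{J+1}\le X$. Since $q\le1/(4X^4)$, we also have $\mu_1\le1$ and $\mu_0\le J$. The total mass is thus at most $2J+X\le D$. Moreover, $\mu_0\ge q\mu_{J+1}/2$.

Suppose now that $\langle w_{[J]},v_J\rangle\le0$. If $w_0<\beta/2$, the logit of type $0$ exceeds its optimal value $-1$ by at least $1/2$. If $w_0\ge\beta/2$, the mean logit on the spike of type $J+1$ is $w_0-\theta\langle w_{[J]},v_J\rangle\ge1/2$, whereas its optimal value is $0$. In either case, (10), (11) and Jensen's inequality give
$$F(w)-F^*\ge\frac{\min\{\mu_0,\,q\mu_{J+1}\}}{80D}\ge\frac{q\,e^{-3\theta J}}{160D}\ge\frac1{8J}\,e^{-\beta(1+6J^2/D)} .$$
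The last step uses $D=2JX$, $q\ge16eXe^{-\beta}$ and $\theta=2J\beta/D$. Lemma 2 now proves (i).

**Construction for (ii).** Take $m=1$, $K=2$, $q=1$ and $M=\lfloor C/J\rfloor\ge C/(4T)$. The hypothesis of Lemma 2 holds, and (12) forces $s_1=s_2$. Put $a_0=\min\{1,D/J\}$, and use $J$ equally likely types.

- Type $1$ has $x_{[1]}=v_1$ with probability $\sigma(a_0)$, and $x_{[1]}=-v_1$ otherwise.
- Type $j$, for $2\le j\le J$, has $x_{[j-1]}=-\omega$ and $x_{[j]}=\omega'$.

Let $w^*_{[j]}=a_0v_j$. On types $j\ge2$, the logit of $w^*$ is zero and $x$ has mean zero. The gradient of type $1$ also vanishes, so $\nabla F(w^*)=0$.

For any $w$, put $a_j=\langle w_{[j]},v_j\rangle$ and $d_j=a_j-a_{j-1}$ for $1\le j\le J$. Apply (10) and (11), using Jensen's inequality conditionally on $s$ for the types $j\ge2$:
$$F(w)-F^*\ge\frac1{20J}\sum_{j=1}^J\min\{d_j^2,1\}.$$
If $a_J\le0$, then $\sum_jd_j\le-a_0$. Either some $|d_j|\ge1$ or Cauchy–Schwarz applies, so the sum above is at least $a_0^2/J$. Lemma 2 proves (ii). ∎

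## Appendix D: Proof of Lemma 2

Condition on the protocol's randomness, the labels and the types, all of which are independent of the keys. Let $j_i$ be the type of sample $i$. For $j\le1$, let $\nu_j$ denote the law of that type.

Before round $t$, the transcript determines a set $E_i$ of values of sample $i$ that are consistent with its messages. Given the keys and the transcript, the samples are independent, with laws $\nu_{j_i}(\cdot\mid E_i)$.

Define an *auxiliary process* with the same encoders. In round $t$, the messages are drawn independently. Sample $i$ uses $u(\cdot\mid E_i)$ if $j_i>t$, and $\nu_{j_i}(\cdot\mid E_i)$ otherwise. If $\nu_{j_i}(E_i)=0$, we interpret its conditional law as $u(\cdot\mid E_i)$.

By induction, the first $t$ rounds of this process depend only on the keys $v_1,\dots,v_t$. Its output is therefore independent of $v_J$. Since $v_J$ is symmetric, the event in the lemma has auxiliary probability at least $1/2$. We show that the two joint laws of keys and transcript are within total variation $1/4$.

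**A Fourier bound.** Let $h=2Tb$, so that $2\le h\le M$. Fix a set $E$ that does not depend on $v_{j-1}$ and $v_j$. Let $\mathsf W_k$ be the sum of the squared Fourier coefficients of $\mathbf 1_E$ at degree $k$.

By (12), $\nu_j(E)-u(E)$ is $q$ times a signed sum of Fourier coefficients at the key positions. Averaging its square over the key signs removes all cross terms. Averaging over the key positions then selects each coefficient of degree $k$ with probability at most $M^{-k}$. Thus
$$\mathbb E\big(\nu_j(E)-u(E)\big)^2\le\sum_{k\ge K}M^{-k}\mathsf W_k\le\Big(\frac hM\Big)^K\sum_kh^{-k}\mathsf W_k\le\Big(\frac hM\Big)^Ku(E)^{2-2/h}.\tag{14}$$
The last step is the hypercontractive inequality [26, Ch. 9], which states that $\sum_Y(p-1)^{|Y|}\hat f(Y)^2\le\|f\|_p^2$ for $1\le p\le2$. We use it with $p=h/(h-1)$.

**One message.** Consider round $t$ and a sample $i$ with $j=j_i>t$. Its possible messages split $E_i$ into nonempty cells $E$. Let $H_i$ be the Hellinger distance between the two conditional laws of this message. Nonzero vectors satisfy
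$$\Big\|\frac a{\|a\|_2}-\frac{a'}{\|a'\|_2}\Big\|_2\le\frac{2\|a-a'\|_2}{\|a'\|_2}.$$
Applying this to the square roots of the cell probabilities gives
$$H_i^2\le\frac4{u(E_i)}\sum_{E\subseteq E_i}\frac{(\nu_j(E)-u(E))^2}{u(E)} .$$
The bound also holds when $\nu_j(E_i)=0$, since then $H_i=0$.

The auxiliary history before round $t$ is independent of $v_{j-1}$ and $v_j$, because $t-1\le j-2$. By (14), expectations under the auxiliary process satisfy
$$\mathbb EH_i^2\le4\Big(\frac hM\Big)^K\,\mathbb E\Big[\frac1{u(E_i)}\sum_{E\subseteq E_i}u(E)^{1-2/h}\Big].$$

In that process, the first $t$ messages of sample $i$ can be generated from a single draw from $u$. Fix all other randomness. The transcript is then a function of the messages of sample $i$. Hence the possible sets $E_i$ form a partition, and each occurs with probability $u(E_i)$. Their cells form a partition with at most $2^{Tb}$ parts. By concavity, the last expectation is at most
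$$\sum_Eu(E)^{1-2/h}\le(2^{Tb})^{2/h}=2 .$$
Therefore $\mathbb EH_i^2\le8(h/M)^K$. Samples with $j_i\le t$ have $H_i=0$.

**All rounds.** Couple the two processes maximally, one round at a time. Their total variation distance is at most
$$\sum_{t=1}^T\mathbb E\Big(\sum_iH_i^2\Big)^{1/2}\le T\sqrt{8n(h/M)^K}\le\frac14 .\qquad∎$$

## Appendix E: Proof of Corollary 1

Part (b) follows from Theorem 2(ii), whose hypothesis holds for large $C$ when $\kappa<2$.

For the right inequality in (a), apply Theorem 2(i) with $K=\lfloor\kappa\rfloor+1$. Its hypotheses hold when $c_3$ is small and $C$ is large. Take logarithms, and use $T^2\ge D$ and $\ln T\le T^2/D+\ln(D/T)$.

For the left inequality, round each feature to a multiple of $1/C$. This changes $F$ on $\mathcal W$ by at most $2D/C$, and $b$ bits then carry the label and $N=C^{\alpha-o(1)}$ channels. Take
$$B=\lfloor n/(TQ^2)\rfloor=C^{(1-\alpha)(\kappa-2)-o(1)},\qquad\varsigma=\tfrac12\min\{\alpha,\ (1-\alpha)(\kappa-2)\},$$
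so that $\chi\le C^{-\varsigma+o(1)}$. Choose $\Lambda=C^{\varsigma/3}$ and $\delta=C^{-\varsigma/3}$.

As $C\to\infty$, both $\delta$ and the failure probability in Theorem 1 tend to zero, and $\Gamma\to3/\varsigma$. On failure, the excess risk is at most $2D+\ln2$. For $T\le D$, Theorem 1 therefore gives $\mathcal E\le\exp(-c_1T^2/D)$ with $c_1=\varsigma/4800$. ∎
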